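# Heuristic Search off the Equilibrium Path in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Heuristic search is meant to pay for high precision only in states that optimal play can reach. In discounted zero-sum stochastic games, zsSG-HSVI lets both players explore optimistically and needs $O(\beta^{\delta})$ trials, where $\beta$ is the branching factor and $\delta=\Theta(\log 1/\epsilon)$. We ask whether $\beta$ can be replaced by the branching factor of equilibrium play, for algorithms that use point-based updates. Under optimism it cannot. We give a game in which equilibrium play ends after one move and three updates suffice, yet every algorithm guided by the equilibria of its two bounds visits $\Omega(\beta^\delta)$ states. A different action selection achieves the replacement, up to a factor polynomial in $\delta$, whenever positive action gaps are bounded away from zero. It can also be kept within an $\epsilon$-independent distance of the equilibrium path. Staying this close has a price, however. On a second game it forces $\epsilon^{-\Omega(1)}$ visited states, while breadth-first search needs only polylogarithmically many. The reason is that mixed strategies multiply the errors of different subgames. We determine this effect, up to constant factors, for every matrix game and all small one-sided errors.**

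## I. Introduction

For Markov decision processes (MDPs), algorithms such as RTDP and LAO\* [2], [3] owe their efficiency to a simple mechanism. Once the bounds on a suboptimal action are tighter than its action gap, an optimistic search stops selecting it. Further precision is then needed only where optimal play leads.

Buffet, Dibangoye, Saffidine and Thomas [1] carried optimistic search over to discounted zero-sum stochastic games (zs-SGs). In their algorithm zsSG-HSVI, derived from HSVI [4], the maximizer explores according to an upper bound on the value and the minimizer according to a lower bound. They prove that $(\beta^{\delta}-1)/(\beta-1)$ trials suffice, where $\beta$ is the branching factor and $\delta$ the maximal depth of a trial. This is the size of the full search tree. We ask how far the bound can be improved when equilibrium play reaches only a small part of that tree, and obtain four results.

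- The bound is attained, up to a constant factor, on a game whose equilibrium path has two states and whose action gap is constant. This holds for every algorithm that follows equilibria of its bounding games, however it selects next states, ends trials or breaks ties (Theorem 1).
- Weighting actions by the largest probability that they could still have in an optimal strategy removes the obstacle. If the action gaps are bounded away from zero, the search stays within an $\epsilon$-independent distance of the equilibrium path (Theorem 2).
- With simultaneous moves, staying within a fixed distance can be exponentially more expensive than blind search (Theorem 3). In turn-based games it costs at most a factor independent of $\epsilon$.
- Small errors pass through a matrix game according to an explicit formula built from minima, maxima and *products* (Theorem 4). This is the sharp counterpart of the linear estimate in [1, Lemma 2].

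All lower bounds concern algorithms that tighten their bounds by point-based updates, and they hold under both initializations used in [1].

Sections II and III give related work and background. Section IV proves the lower bound for optimism, and Section V presents the new algorithm. Section VI studies what is gained by leaving the equilibrium path, and Section VII concludes.

## II. Related Work

Bounds in terms of near-optimal states are known for deterministic planning [5], for MDPs [6] and for turn-based minimax search [7]. We know of no such bound for simultaneous moves. There, backward induction has been combined with dominance pruning [8] and with double oracles and serialized bounds [9].

Zhang and Sandholm [10], [11] study partial game trees that certify an equilibrium, and show that small certificates cannot always be found efficiently. They also explore with a pair of optimistic strategies, as do Loftin et al. [12]. Our first example is of a different kind, since blind search solves it at once and the difficulty comes from optimism alone. Optimism is also known to be suboptimal, for statistical reasons, in linear bandits [13]. Our remedy takes from action elimination [14] the idea of considering all strategies that may still be optimal, although it never discards an action permanently.

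Mills [15] computed the directional derivative of the value of a matrix game. Chatterjee, Oliu-Barton and Saona [16] study higher-order behavior under polynomial perturbations in one parameter. Theorem 4 is restricted to perturbations of one sign, but it holds uniformly when the entries shrink at unrelated rates, as they do during a search.

## III. Background

### A. Matrix Games

In a matrix game $M$, Player 1 picks a distribution $x$ over rows to maximize $x^\top My$, and Player 2 picks a distribution $y$ over columns to minimize it. The value $v=\mathrm{NEV}(M)$ is monotone in the entries. The *gaps* of a row $a$ and of a column $b$ are
$$\sigma^1(a)=\max_{y\text{ optimal}}\big[v-(My)_a\big],\qquad \sigma^2(b)=\max_{x\text{ optimal}}\big[(x^\top M)_b-v\big].$$
An action is *essential* if its gap is zero. By [17], this happens exactly when some optimal strategy plays it with positive probability.

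### B. Stochastic Games

A zs-SG has an initial state $s_0$, bounded rewards $r(s,a,b)$, transition probabilities $P_{a,b}(s'|s)$ and a discount factor $\gamma\in(0,1)$. Each state has at most $m$ joint actions and at most $\beta$ successors. For a bounded function $V$, let $\Gamma^s(V)$ be the matrix with entries
$$r(s,a,b)+\gamma\sum_{s'}P_{a,b}(s'|s)V(s').$$
The operator $(\mathcal HV)(s)=\mathrm{NEV}(\Gamma^s(V))$ is a monotone $\gamma$-contraction whose fixed point is the value $V^*$ [18].

Gaps in state $s$ refer to $\Gamma^s(V^*)$. A joint action is essential if both its components are. We use the following notation.

- The *equilibrium path* $E$ is the set of states reachable from $s_0$ through essential joint actions, that is, under some Markov perfect equilibrium.
- $E_k$ contains the states so reachable in fewer than $k$ steps.
- $\beta_E$ is the largest number of successors of a state of $E$ under essential joint actions.
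- The *action gap* $\sigma$ is the infimum of the positive gaps in states of $E$, and is $\infty$ if there are none. It is positive whenever $E$ is finite.

Our examples contain infinite trees, so that one game serves for all $\epsilon$. Each proof inspects finitely many levels. Making the states of a deeper level their own children gives a finite game for which the same estimates hold.

### C. Heuristic Search and zsSG-HSVI

The algorithms we consider maintain bounds $L$ and $U$, and change them only by *updates*. Updating $s$ replaces $L(s)$ and $U(s)$ by $(\mathcal HL)(s)$ and $(\mathcal HU)(s)$. The initial bounds satisfy
$$L\le \mathcal HL\le V^*\le \mathcal HU\le U, \tag{1}$$
and updates preserve (1) by monotonicity. In particular, $width(s)=U(s)-L(s)$ never increases.

A run *solves* the game once $width(s_0)\le\epsilon$. It *visits* the states that it updates. Its *excursion* is the largest distance from $E$ to a visited state, counted in transitions under arbitrary actions. We write $\Delta$ for the supremum of the initial widths, assume $\epsilon<\Delta$, and set $\delta=\lceil\log_\gamma(\epsilon/\Delta)\rceil$.

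The *trivial* initialization of [1] uses the extreme rewards divided by $1-\gamma$. The *serialized* one uses the fixed points of $\mathcal H$ with NEV replaced by $\max_a\min_b$ for $L$ and by $\min_b\max_a$ for $U$. We grant these fixed points for free. In both cases the terminal state $\bot$ has the exact bounds $L=U=0$.

In state $s$, zsSG-HSVI takes $d^{U,1}$ optimal for Player 1 in $\Gamma^s(U)$ and $d^{L,2}$ optimal for Player 2 in $\Gamma^s(L)$. It then moves to a possible successor under this pair. Its convergence rests on [1, Lemma 2], which states that
$$\mathrm{NEV}(\Gamma^s(U))-\mathrm{NEV}(\Gamma^s(L))\le (d^{U,1})^\top\big(\Gamma^s(U)-\Gamma^s(L)\big)\,d^{L,2}. \tag{2}$$

## IV. A Lower Bound for Optimistic Search

Call an algorithm *bound-guided* if it updates a state $s'\neq s_0$ only when the following held at some earlier moment: $P_{a,b}(s'|s)>0$ for some $s,a,b$, and each of $a$ and $b$ was used by an optimal strategy of $\Gamma^s(U)$ or of $\Gamma^s(L)$. This class contains zsSG-HSVI and its sampled, best-first and iteratively deepened variants. It also allows exploring with the pessimistic strategies.

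### A. A Costly Subgame

Let $T_\beta$ be the infinite $\beta$-ary tree, with root $h$. In each state, the players play matching pennies for $\pm(1-\gamma)$, and a uniformly random child follows. The value is $0$ everywhere, and the serialized bounds are $\pm1$.

**Lemma 1.** *Initialize $T_\beta$ with $U=-L=B>0$. At any time, let $\phi_k$ be the fraction of unvisited states at depth $k$. Then $U(h)$ and $-L(h)$ are positive and at least $\gamma^kB\phi_k$. Updating all states of depth less than $k$, from the bottom up, makes both at most $\gamma^kB$.*

*Proof.* Here $(\mathcal HU)(s)$ is $\gamma$ times the mean of $U$ over the children of $s$. This gives positivity and the last claim. By (1), $U(h)$ is at least $\gamma^k$ times the mean of $U$ at depth $k$, and that mean is at least $B\phi_k$. The same argument applies to $-L$. □

### B. The Main Example

The game $\mathcal G_1$ consists of $s_0$, $\bot$, the tree $T_\beta$ with $\beta\ge4$, and two states $p$ and $q$ that lead to $\bot$. In $p$, each player has three actions, and the reward is $-1$ if they match and $+1$ otherwise. In $q$ the signs are reversed. Thus $V^*(p)=1/3=-V^*(q)$, and both states have serialized bounds $\pm1$. In $s_0$, rewards are zero and transitions follow Table I.

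TABLE I: Transitions from $s_0$ in $\mathcal G_1$.

| | $b=1$ | $b=2$ | $b=3$ |
|---|---|---|---|
| $a=1$ | $\bot$ | $\bot$ | $\frac12h+\frac12\bot$ |
| $a=2$ | $\bot$ | $\bot$ | $p$ |
| $a=3$ | $\frac12h+\frac12\bot$ | $q$ | $h$ |

**Theorem 1.** *Fix $\gamma$, $\beta\ge4$ and either initialization. The game $\mathcal G_1$ has $E=\{s_0,\bot\}$ and $\sigma=\gamma/3$, and three updates solve it exactly. Yet, as $\epsilon\to0$, every bound-guided run that solves it has excursion at least $\delta-O(1)$ and visits $\Omega(\beta^\delta)$ states at a single depth. In particular, zsSG-HSVI needs $\Omega(\beta^\delta)$ trials.*

*Proof.* Whenever $V(\bot)=0$,
$$\Gamma^{s_0}(V)=\gamma\begin{bmatrix}0&0&V(h)/2\\0&0&V(p)\\V(h)/2&V(q)&V(h)\end{bmatrix}.$$
For $V=V^*$, the value is $0$ and the optimal strategies are those that avoid action 3. That action has gap $\gamma/3$ for each player, which gives $E$ and $\sigma$.

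Once $p$ and $q$ are updated, column 2 of $\Gamma^{s_0}(U)$ is nonpositive and row 2 of $\Gamma^{s_0}(L)$ is nonnegative. Updating $s_0$ then gives width zero.

Now consider a bound-guided run. Initially $U=-L=B$ on $p$, $q$ and $T_\beta$, where $B=\Delta/2$ is either $1$ or $1/(1-\gamma)$. As long as $p$ and $q$ are unvisited,
$$\Gamma^{s_0}(U)=\gamma\begin{bmatrix}0&0&u/2\\0&0&B\\u/2&B&u\end{bmatrix},\qquad \Gamma^{s_0}(L)=-\gamma\begin{bmatrix}0&0&u'/2\\0&0&B\\u'/2&B&u'\end{bmatrix},$$
where $u=U(h)$ and $u'=-L(h)$ lie in $(0,B]$ by Lemma 1.

In the first matrix, entry $(3,1)$ is the strict minimum of its row and the strict maximum of its column. It is therefore the only equilibrium. The same holds for entry $(1,3)$ of the second matrix. Neither equilibrium uses action 2, without which $p$ and $q$ cannot be reached. Hence $p$ and $q$ are never visited.

By (1) and Lemma 1, at all times and for every $k$,
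$$width(s_0)\ge\tfrac{\gamma}{2}(u+u')\ge\tfrac12\gamma^{k+1}\Delta\,\phi_k .$$
Take the largest $k$ with $\gamma^{k+1}\Delta\ge4\epsilon$, so that $k>\delta-3-\log_{1/\gamma}4$. Solving the game forces $\phi_k\le1/2$. At least $\beta^k/2$ states of depth $k$ are thus visited. They lie at distance $k+1$ from $E$, and a trial contains at most one of them. □

Each player's action 3 is refuted by the opponent's action 2. The opponent never tries it, because his own action 3 looks slightly better at every finite precision.

## V. Algorithm and Convergence Proof

### A. Joint Action Selection

Fix a parameter $\lambda\in(\gamma,1)$. In a state $s$, write
$$v_U=\mathrm{NEV}(\Gamma^s(U)),\qquad v_L=\mathrm{NEV}(\Gamma^s(L)),\qquad g=v_U-v_L.$$
A strategy $x$ of Player 1 is *plausible* if every entry of $x^\top\Gamma^s(U)$ is at least $v_L$. A strategy $y$ of Player 2 is plausible if every entry of $\Gamma^s(L)y$ is at most $v_U$. The strategies $d^{U,1}$ and $d^{L,2}$ are plausible, and so are all optimal strategies of $\Gamma^s(V^*)$.

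Let $\bar x_a$ and $\bar y_b$ be the largest probabilities that plausible strategies give to $a$ and to $b$. Each is found by one linear program. Let $w_{ab}$ be the largest width of a possible successor under $(a,b)$, and call $(a,b)$ *wide* if $w_{ab}\ge g/\lambda$. We select a wide pair that maximizes $\bar x_a\bar y_bw_{ab}$.

**Lemma 2.** *If $g>0$, then a wide pair exists, and the selected pair satisfies*
$$w_{ab}\ \ge\ \frac{\lambda-\gamma}{2m}\,\max\{\sigma^1(a),\sigma^2(b)\}.$$

*Proof.* Let $\Pi$ be the maximum of $\bar x_a\bar y_bw_{ab}$ over wide pairs, or $0$ if there are none. Let $W=\Gamma^s(U)-\Gamma^s(L)$, so that $W_{ab}\le\gamma w_{ab}$. Separating the wide pairs from the others gives, for all plausible $x$ and $y$,
$$x^\top Wy\le T,\qquad\text{where } T=\gamma g/\lambda+\gamma m\Pi .$$
By (2), $g\le T$. Hence $T\le\gamma T/\lambda+\gamma m\Pi$, and
$$0<g\le T\le m\Pi/(\lambda-\gamma).$$
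So $\Pi>0$, and a wide pair exists.

Let $(a,b)$ be the selected pair, $M=\Gamma^s(V^*)$ and $v=V^*(s)$. Take $x$ plausible with $x_a=\bar x_a$, and $y$ optimal in $M$ with $(My)_a=v-\sigma^1(a)$. All entries of $My$ are at most $v$, and $\Gamma^s(U)\le M+W$. Therefore
$$v-g\le v_L\le x^\top\Gamma^s(U)y\le v-\bar x_a\sigma^1(a)+T .$$
It follows that
$$\bar x_a\sigma^1(a)\le2T\le\frac{2m\Pi}{\lambda-\gamma}\le\frac{2m\,\bar x_aw_{ab}}{\lambda-\gamma}.$$
Since $\Pi>0$, we may divide by $\bar x_a$. The argument for $\sigma^2(b)$ is symmetric. □

### B. Trial Termination and Convergence

Define $level(w)=\lfloor\log_\lambda(w/\Delta)\rfloor$, with $level(0)=\infty$. A trial of Algorithm 1 descends until it finds a state whose update raises the level of its width. The algorithm knows neither $E$ nor $\sigma$. Its bounds satisfy (1), so strategies can be executed as in [1, Sec. IV-H].

Algorithm 1: Plausible HSVI

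```
Fct PlausibleHSVI(ε, λ)
    Initialize L and U
    while width(s_0) > ε do Try(s_0)
    return (L, U)
Fct Try(s)
    g ← NEV(Γ^s(U)) − NEV(Γ^s(L))
    if level(g) = level(width(s)) then
        select (a, b) as in Section V-A
        Try(a widest possible successor of s under (a, b))
    Update(s)
```

**Theorem 2.** *Suppose $\sigma>0$, and let*
$$\delta_\lambda=\Big\lceil\log_\lambda\frac\epsilon\Delta\Big\rceil,\qquad \rho=\max\Big\{0,\ 1+\Big\lfloor\log_\lambda\frac{(\lambda-\gamma)\sigma}{2m\Delta}\Big\rfloor\Big\}.$$
*Algorithm 1 solves the game with excursion at most $\rho$. It visits at most $N=|E_{\delta_\lambda}|\sum_{i=0}^{\rho}\beta^i$ states and performs at most $N\delta_\lambda$ trials.*

*Proof.* The bounds do not change while a trial descends through $s_0,s_1,\dots$. Let $\ell_t=level(width(s_t))\ge0$. Since $width(s_0)>\epsilon$, we have $\ell_0<\delta_\lambda$. If the trial continues from $s_t$, then $level(g)=\ell_t$ is finite, so $g>0$ and Lemma 2 applies. As $width(s_{t+1})\ge g/\lambda$, we get $\ell_{t+1}\le\ell_t-1$. A trial therefore contains at most $\delta_\lambda$ states.

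Until it selects an inessential pair, a trial stays in $E_{\delta_\lambda}$. If it first selects one in $s_t$, Lemma 2 gives
$$width(s_{t+1})\ge(\lambda-\gamma)\sigma/(2m).$$
Hence $\ell_{t+1}\le\rho-1$, and at most $\rho$ states follow $s_t$. This bounds the excursion and the number of visited states.

By (1), $g\le width(s)$ in every state. So the update of the last state of a trial strictly raises its level, starting from a value in $\{0,\dots,\delta_\lambda-1\}$. Levels never decrease, so each state ends at most $\delta_\lambda$ trials. □

**Corollary 1.** *Fix $\gamma$, $\beta$, $m$ and a positive lower bound on $\sigma/\Delta$. With $\lambda=\gamma^{\delta/(\delta+1)}$, Algorithm 1 performs at most $(\delta+1)^{O(1)}\beta_E^{\,\delta}$ trials, whatever the number of states.*

*Proof.* Since $\lambda^{\delta+1}=\gamma^\delta$, we have $\delta_\lambda\le\delta+1$, and so $|E_{\delta_\lambda}|\le(\delta+1)\beta_E^\delta$. Moreover, $\lambda\le\sqrt\gamma$ and $\lambda-\gamma\ge\gamma\ln(1/\gamma)/(\delta+1)$. Hence $\rho=O(\log(\delta+1))$. □

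*Tightness:* The factor $\beta_E^\delta$ is needed on $T_{\beta_E}$, by Lemma 1. The logarithmic dependence of $\rho$ on $\sigma$ is needed too. Let Player 1 either stop, or pay $\sigma$ and enter $T_\beta$ with $B=1$. A run with excursion $r$ has $U(s_0)\ge\gamma^{r+1}-\sigma$ and $L(s_0)\le0$. For $\epsilon\le\sigma$, solving the game thus requires $r\ge\log_\gamma(2\sigma)-1$.

*Comparison with turn-based games:* Suppose that at most one player has a choice in each state. For the optimistic action, the entries of $\Gamma^s(U)$ and $\Gamma^s(L)$ differ by at least $g$ and by at least the action's gap. That action is therefore wide and satisfies the inequality of Lemma 2. Theorem 2 then holds with optimistic selection, so the failure in Theorem 1 is specific to simultaneous moves.

## VI. The Price of Short Excursions

### A. Turn-based Games

In turn-based games, long excursions save at most a factor independent of $\epsilon$ in the number of visited states.

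**Proposition 1.** *Consider a turn-based game with $\sigma>0$, and let $\rho_0=\max\{0,\lceil\log_\gamma(\sigma/\Delta)\rceil\}$. If updates in a finite set $C$ achieve $width(s_0)<\epsilon$, then so do updates in the set $C'$ of states within $\rho_0$ steps of $C\cap E$.*

*Proof.* Let $L$ be the lower bound obtained with $C$. Let $L'$ be the limit of repeated sweeps over $C'$, so that $L'=\mathcal HL'$ on $C'$. Put $D=\sup_E(L-L')$. Outside $C$, $L$ has its initial value, so $L\le L'$ there.

Let $s\in C\cap E$. The entries of $\Gamma^s(L')$ are within $\gamma^{\rho_0+1}\Delta\le\sigma$ of those of $\Gamma^s(V^*)$. Choose an action $a$ that is greedy for $L$ if Player 1 moves, and greedy for $L'$ otherwise.

- If $a$ is essential, then $L(s)-L'(s)\le\Gamma^s(L)_a-\Gamma^s(L')_a\le\gamma D$.
- If $a$ is inessential and Player 1 moves, then $L(s)\le V^*(s)-\sigma\le L'(s)$.
- If $a$ is inessential and Player 2 moves, then $L'(s)\ge V^*(s)\ge L(s)$.

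Hence $D\le\max\{0,\gamma D\}$, so $D\le0$. The upper bound is treated symmetrically. Since the target inequality is strict, finitely many sweeps suffice. □

### B. Simultaneous Games

The game $\mathcal G_2$ consists of $\bot$, a state $o$, and an infinite ternary tree rooted at $s_0$. In $o$, the players play matching pennies for $\pm1$ and move to $\bot$. A tree state $s$ with children $s^1,s^2,s^3$ follows Table II.

TABLE II: Transitions from a tree state of $\mathcal G_2$. Rewards not shown are zero.

| | $b=1$ | $b=2$ | $b=3$ |
|---|---|---|---|
| $a=1$ | $\bot$, reward $1$ | $\frac12s^1+\frac12s^2$ | $o$ |
| $a=2$ | $s^3$ | $o$ | $o$ |

The value is $0$ everywhere. In a tree state, $\Gamma^s(V^*)=\left[\begin{smallmatrix}1&0&0\\0&0&0\end{smallmatrix}\right]$, which is the matrix $\Gamma^{up}$ of [1, Example 1] with a repeated column. Only column 1 is inessential. Thus $\sigma=1$, and equilibrium play never moves to a third child.

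**Theorem 3.** *Fix $\gamma$ and either initialization. Breadth-first search with bottom-up updates solves $\mathcal G_2$ after visiting $O\big((\log1/\epsilon)^{\log_23}\big)$ states. On the other hand, there is a constant $c>0$ such that, for $\epsilon\le\gamma/2$, every run that solves $\mathcal G_2$ with excursion at most $r$ visits at least*
$$\tfrac14\big(\gamma/(2\epsilon)\big)^{c/2^r}$$
*states.*

*Proof.* Write $e(s)=-L(s)\ge0$. Initially $e(s)=e_0$ on the tree, where $e_0=\gamma$ for the serialized initialization and $e_0=1/(1-\gamma)$ for the trivial one.

Put $\alpha=(e(s^1)+e(s^2))/2$ and $\alpha'=e(s^3)$. If $L(o)=0$, then
$$\Gamma^s(L)=\begin{bmatrix}1&-\gamma\alpha&0\\-\gamma\alpha'&0&0\end{bmatrix},\qquad -\mathrm{NEV}(\Gamma^s(L))=\chi(\alpha,\alpha'):=\frac{\gamma^2\alpha\alpha'}{1+\gamma\alpha+\gamma\alpha'} .$$
Indeed, the strategies proportional to $(\gamma\alpha',1+\gamma\alpha)$ and to $(\gamma\alpha,1+\gamma\alpha',0)$ both guarantee this value.

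*Breadth-first search.* Update $o$, and then the tree states of depth less than $k\geq 1$ from the bottom up. Column 3 gives $U(s_0)=0$. Also $e(s_0)=e_k$, where
$$e_{j+1}=\chi(e_j,e_j)\le\min\{e_j/2,\ e_j^2\}.$$
After $O(1)$ steps, $e_j\le1/2$, and each further step at least squares the error. So $k=\log_2\log_2(1/\epsilon)+O(1)$ suffices, and $O(3^k)$ states are visited.

*Short excursions.* Let $\kappa=\gamma^2(1-\gamma)/2$. We always have $L(o)\le0$ and $\alpha,\alpha'\le1/(1-\gamma)$. By (1), at all times,
$$e(s)\ge\chi(\alpha,\alpha')\ge\kappa\alpha\alpha'. \tag{3}$$
States at distance $r+1$ from $E$ are unvisited, so they satisfy $\kappa e\ge\kappa\gamma$. Applying (3) $r$ times shows that states at distance $1$ satisfy $\kappa e\ge\theta$, where $\theta=(\kappa\gamma)^{2^r}$.

For a tree state $s\in E$, inequality (3) now gives $e(s)\ge\theta\,(e(s^1)+e(s^2))/2$. Let $\phi_k$ be the unvisited fraction of the $2^k$ tree states of $E$ at depth $k$. Then
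$$width(s_0)\ge e(s_0)\ge\theta^k\gamma\,\phi_k .$$
Take the largest $k$ with $\theta^k\gamma\ge2\epsilon$. Solving the game forces $\phi_k\le1/2$, so at least $2^{k-1}$ states are visited. Since $k+1>\log_2(\gamma/(2\epsilon))/\log_2(1/\theta)$, the claim follows with $c=1/\log_2(1/(\kappa\gamma))$. □

An efficient search may even need an excursion proportional to $\delta$.

**Example 1.** Use Table II at $s_0$ only, and let entries $(1,2)$ and $(2,1)$ lead to two copies of $T_\beta$, with roots $h_1\in E$ and $h_2\notin E$. After updating $o$ and $s_0$, the width is $\Theta(e(h_1)e(h_2))$. By Lemma 1, searching both copies to depth $\delta/2+O(1)$ solves the game with $O(\beta^{\delta/2})$ visits. With excursion $r$ we have $e(h_2)\ge\gamma^rB$, so $\Omega(\beta^{\delta-r})$ visits are needed. To match the first cost, a run must search to depth $\delta/2-O(1)$ in a subgame that no equilibrium reaches.

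### C. How Errors Propagate through a Matrix Game

We now show that such products are the only departure from first-order behavior. Fix a matrix game $M$ with value $v$, and a matrix $W\ge0$ of errors with entries less than $1$. Let
$$F(W)=v-\mathrm{NEV}(M-W).$$
For $M=\Gamma^s(V^*)$ and $W=M-\Gamma^s(L)$, this is the error of $L(s)$ after an update. Exchanging the players covers $U$.

Let $\mathcal X$ be the finite set of extreme optimal strategies of Player 1 in $M$. Say that $x\in\mathcal X$ *punishes* column $b$ if $(x^\top M)_b>v$. The punished columns are exactly the inessential ones. Define
$$f(x)=\max_b\,(x^\top W)_b\,\psi(b),\qquad \psi(b)=\begin{cases}1&\text{if $b$ is essential,}\\ \min\{f(x):x\text{ punishes }b\}&\text{otherwise.}\end{cases} \tag{4}$$
Substituting $\psi$ into $f$ gives a contraction of $[0,1]^{\mathcal X}$, so (4) has a unique solution there. Put $\Phi(W)=\min_{x\in\mathcal X}f(x)$.

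The formula has a simple reading. A small loss against an inessential column can be repaired by mixing in a comparably small amount of a strategy that punishes that column. The losses of this new strategy are then repaired in turn.

**Theorem 4.** *For every matrix game $M$ there are constants $\eta>0$ and $K$ such that, for all $W$ with entries in $[0,\eta]$,*
$$\Phi(W)/K\ \le\ F(W)\ \le\ K\,\Phi(W).$$

*Proof.* Subtracting a constant from $M$, assume $v=0$. We require $\eta<1$, and further restrict $\eta$ in each part.

*Upper bound.* List the inessential columns as $b_1,\dots,b_n$, with $\psi(b_1)\le\dots\le\psi(b_n)$. Choose $x_0\in\mathcal X$ with $f(x_0)=\Phi$. For $i\ge1$, choose $x_i\in\mathcal X$ that punishes $b_i$ and has $f(x_i)=\psi(b_i)$.

Let $\tau>0$ be a lower bound on all positive numbers $(x^\top M)_b$ with $x\in\mathcal X$. Set $K_1=(1+1/\tau)^n$, and require $\eta\le1/(2K_1)$. Consider the linear system
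$$\tau\mu_i=(z^\top W)_{b_i}\quad(1\le i\le n),\qquad\text{where } z=x_0+\sum_{j=1}^n\mu_jx_j .$$
Its coefficients are nonnegative and $n\eta/\tau\le1/2$, so iteration from zero converges to a solution $\mu\ge0$.

We have $z^\top M\ge0$ and $(z^\top M)_{b_i}\ge\tau\mu_i$. Thus $z^\top(M-W)$ is nonnegative on inessential columns. Put $u_j=\mu_jf(x_j)$ and $S=\Phi+\sum_ju_j$. On an essential column $b$, (4) gives $(z^\top W)_b\le S$. As $\|z\|_1\ge1$, the strategy $z/\|z\|_1$ shows that $F\le S$.

To bound $S$, multiply the $i$-th equation by $\psi(b_i)$. For $j<i$, use $(x_j^\top W)_{b_i}\psi(b_i)\le f(x_j)$. For $j\ge i$, use $(x_j^\top W)_{b_i}\psi(b_i)\le\eta\psi(b_j)=\eta f(x_j)$. This gives
$$\tau u_i\le\Phi+\eta S+\sum_{1\le j<i}u_j .$$
The right-hand side therefore grows by a factor of at most $1+1/\tau$ each time a term $u_i$ is added. Hence $S\le K_1(\Phi+\eta S)$, and $F\le S\le2K_1\Phi$.

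*Lower bound.* We may assume $\Phi>0$. Let $Z$ be the polytope of pairs $(x,t)$ such that $x$ is a strategy, $0\le t\le1$ and $x^\top M\ge-t\mathbf 1^\top$. Its vertices with $t=0$ are the pairs $(x,0)$ with $x\in\mathcal X$. Let $t_0$ be the least positive $t$ at a vertex, and require $\eta\le t_0/2$.

Let $z$ be optimal in $M-W$, so that
$$(z^\top W)_b\le(z^\top M)_b+F\qquad\text{for all }b.$$
Since $W\ge0$ and $0\le F\le\eta$, we have $(z,F)\in Z$. Writing this point as a convex combination of vertices gives
$$z=\sum_{x\in\mathcal X}\mu_xx+z',\qquad \mu\ge0,\quad z'\ge0,\quad\|z'\|_1\le F/t_0,\quad\sum_x\mu_x\ge\tfrac12 .$$
Let $R=\max_{a,b}|M_{ab}|$ and $K_2=1+R/t_0$. A strategy of $\mathcal X$ that does not punish $b$ earns exactly $0$ against it. So, for all $x\in\mathcal X$ and all $b$,
$$\mu_x(x^\top W)_b\le(z^\top W)_b\le K_2F+R\sum_{x'\text{ punishes }b}\mu_{x'} .$$

Take $b$ attaining the maximum that defines $f(x)$, and multiply by $\psi(b)\le1$. Every $x'$ in the sum has $f(x')\ge\psi(b)\ge f(x)/\eta>f(x)$. Therefore
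$$\mu_xf(x)\le K_2F+R\sum_{x':\,f(x')>f(x)}\mu_{x'}f(x').$$
Adding the terms in order of decreasing $f$, we obtain
$$\Phi/2\le\sum_x\mu_xf(x)\le|\mathcal X|\,(1+R)^{|\mathcal X|}K_2\,F .\qquad\square$$

**Corollary 2.** *Suppose that $M$ has $n$ inessential columns. Let $W\ne0$ have entries in $[0,\eta]$, and let $\omega$ be its least positive entry. Then either $F(W)=0$ or $F(W)\ge c\,\omega^{n+1}$, where $c>0$ depends only on $M$. The exponent $n+1$ is attained for every $n$.*

*Proof.* If $\Phi=0$, then $F=0$. Otherwise, follow the optimal choices in (4), starting from a minimizer of $f$. The value of $\psi$ strictly increases along the way, so no column repeats, and the chain ends at an essential column. Thus $\Phi$ is a product of at most $n+1$ positive numbers $(x^\top W)_b$. Each is at least $\omega$ times the least positive coordinate occurring in $\mathcal X$, which proves the inequality.

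For tightness, index rows and columns by $0,\dots,n$. Let $M_{i+1,i}=1$ for $i<n$, let all other entries be zero, and take $W=\omega I$. Then $\mathcal X$ consists of the pure rows, and only row $i+1$ punishes column $i$. Hence (4) gives $\Phi=\omega^{n+1}$. □

Suppose, for instance, that the nonzero errors of the successors decay like $\gamma^k$ with the search depth $k$. Unless the error vanishes altogether, one simultaneous move can divide the depth needed for a lower bound by $n+1$, and asymptotically by no more.

## VII. Conclusion and Future Work

The trial bound of zsSG-HSVI cannot be expressed in terms of equilibrium play as long as the search follows equilibria of its bounding games. Selecting actions by plausibility gives such a bound when the action gaps are bounded away from zero. Even so, the equilibrium path does not always show where to search, because deep work outside it can save exponentially more work inside it. Both separating examples use stage games with several optimal strategies.

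Two questions remain open.

*a) Exploiting products:* By Theorem 3, Algorithm 1 with fixed $\lambda$ is itself slow on $\mathcal G_2$. Interleaving it with breadth-first search handles both of our examples. A more satisfactory rule would allocate precision through (4), using only the current bounds.

*b) Practical cost:* Algorithm 1 solves one extra linear program per action at each step, and the factor $\beta^\rho$ can be large. We have not run experiments, so its value on the benchmarks of [1] remains to be tested.
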